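# Wireless Federated Posterior Sampling with Arbitrary Priors: A Three-Halves Law for Energy in the Many-Device Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Channel noise can supply both the randomness of a Bayesian sampler and its differential privacy. The convergence analysis of the Langevin protocol built on this idea assumes a strongly log-concave posterior. This paper determines, up to one logarithmic factor, what the idea can achieve when the prior is arbitrary.

Each of $K$ devices holds one record from a regular $m$-parameter likelihood whose whitened gradients have norm $O(\sqrt m)$. The devices share a Gaussian multiple-access channel with feedback, and each has received energy at most $E/K$ in units of the noise variance. The error is the total variation distance to the exact posterior, averaged over data drawn from the model and over $K\in(N,2N]$. For large $m$ and $E\le cm^2/\log m$, we show that, as $N\to\infty$, the optimal error under the worst prior lies between $c\min\{1,m^3/(E^2\log m)\}$ and $Cm^3/E^2$. Thus the energy needed for a small constant error is $m^{3/2}$, up to a factor $O(\sqrt{\log m})$.

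The upper bound uses two uncoded rounds and three calls to a centralized sampler. The lower bound holds for all codes and any number of rounds. We also give finite-sample guarantees for Gaussian records and for random device dropout.

## I. Introduction

Bayesian federated learning aims at drawing model parameters from the posterior distribution of data held by many devices. Liu and Simeone [1] observed that the noise of a wireless uplink can assist in this task. Their protocol, wireless federated Langevin Monte Carlo (WFLMC), uses the same channel noise to drive a Markov chain and to provide differential privacy (DP). Its privacy condition is a cap on the energy received from each device. Received energy is therefore the resource that links accuracy to privacy.

Two questions remain open after [1]. The first is whether channel noise can be repurposed without log-concavity. Sparse, discrete, mixture and generative priors all produce posteriors on which Langevin dynamics may mix very slowly. The second is how much could be gained by replacing uncoded gradients with an arbitrary interactive code.

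There are two natural guesses for the energy needed in dimension $m$. A Gaussian posterior can be sampled with energy of order $m$. For a general prior, the server can reconstruct the sufficient statistic so accurately that the posterior hardly changes, which takes energy of order $m^2$.

We show that, for regular likelihoods and many devices, and on average over the number of devices, the correct exponent is $3/2$. Under every prior, the randomness of a posterior sample can absorb noise whose variance is $\sqrt m$ times larger than reconstruction allows. Under some priors, no protocol does substantially better.

### A. Related Work

*1) Channel-driven sampling:* Channel noise was used as a privacy mechanism in [2], and as sampling randomness in a one-shot protocol in [3]. WFLMC [1] combines the two roles, and was extended to quantized transmission [4] and local updates [5]. High-accuracy sampling from noisy gradients is possible under log-concavity or functional inequalities [6]. These results do not give an energy bound that is uniform over priors.

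*2) Private Bayesian learning:* A posterior sample is private when the log-likelihood is bounded [7], but this does not protect the data from the server that computes it. Perturbing sufficient statistics was studied in [8], and conditioning on the perturbed statistics in [9]. Our sampler starts from this noise-aware posterior, while its target is the posterior of the unperturbed data. High-dimensional guarantees with a trusted curator and Gaussian priors appear in [10]. The closest converse is that of Asi et al. [11], who show that selection among $m$ candidates by adaptive Gaussian-noised sums needs $\Omega(\sqrt{m/\rho})$ records at privacy level $\rho$.

*3) Techniques:* The scale $1/\sqrt m$ also arises in sample amplification [12], where the output is compared with fresh data. Here it is compared with the posterior conditionally on the actual data. Averaging over the signal-to-noise ratio to control posterior fluctuations is a known device in overlap concentration [13] and diffusion sampling [14]. Our hard prior is a sparse superposition code [15], with rates randomized as in the isolation lemma [16]. Sensitivity of a Gibbs measure to noise was used to rule out stable samplers in [17]. We also use Le Cam's localization and Lindeberg's replacement method.

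### B. Contributions and Organization

- **A sampler for every prior:** We introduce wireless federated three-sample selection (WFTS). In the Gaussian observation model, it reduces the effect of channel noise of relative variance $h$ to an error $O(mh^2)$, on average over the signal-to-noise ratio, for every prior of bounded support.

- **A converse for all protocols:** For every regular likelihood, in the many-device limit, we construct a prior under which every protocol has average error $\Omega(\min\{1,m^3/(E^2\log m)\})$, provided that $m$ is large and $E\le cm^2/\log m$. When whitened gradients have norm $O(\sqrt m)$, this matches WFTS up to the logarithm.

- **Privacy with finitely many devices:** For Gaussian records and any prior on the ball of radius $\sqrt m$, one $\rho$-private round yields $n$ jointly accurate samples. The error, averaged over $K\in(N,2N]$, vanishes when $\rho\le1$ and $nm^{3/2}/\rho\ll N\ll e^{m/2}$.

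- **Scheduling:** Consider any Bayesian model with conditionally i.i.d. records and bounded likelihood ratios. On the same average, dropping a random $o(1/\sqrt I)$ fraction of the devices, and at most $N/2$ of them, has a vanishing effect on a posterior sample. Here $I$ is the mutual information between parameter and data.

The results concern communication and privacy. No bound is claimed on the server's computation.

**Organization:** Section II describes the model and Section III the protocol. Section IV analyzes accuracy, privacy and scheduling. Section V proves the converse and states the main theorem, and Section VI concludes.

## II. System Model

A parameter $\theta\in\Theta\subset\mathbb R^m$ is drawn from a known prior $\pi$. Given $\theta$, the records $D=(d_1,\dots,d_K)$ are i.i.d. with density $p(d|\theta)$, and device $k$ holds $d_k$. The server wants a sample from $\pi(\cdot|D)$. Logarithms are natural, and $|\cdot|$ is the Euclidean norm.

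### A. Learning Protocol and Communication Model

A protocol has any finite number $S$ of real channel uses. The server receives

$$y_s=\sum_{k=1}^K x_{k,s}+z_s,\qquad z_s\sim\mathcal N(0,1)\ \text{i.i.d.} \tag{1}$$

Here $x_{k,s}$ is the received contribution of device $k$, so known channel gains are absorbed in it.

As in [1], the downlink is ideal. Hence $x_{k,s}$ may be any function of $d_k$, of $y_1,\dots,y_{s-1}$, and of private and shared randomness. For all values of these arguments we require

$$\text{(Energy Constraint)}\qquad \sum_{s=1}^S x_{k,s}^2\le \frac EK . \tag{2}$$

The server's output $\hat\theta$ is any randomized function of the transcript. The privacy condition of [1, Proposition 2] is (2) specialized to scaled gradients, with $2E/K$ as the privacy budget.

### B. Performance Metrics

*1) Approximation error:* The error of a protocol is

$$\mathrm{TV}\big(\mathrm{Law}(D,\hat\theta),\mathrm{Law}(D,\theta)\big)=\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\hat\theta|D),\pi(\cdot|D)\big). \tag{3}$$

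A small error means that an observer holding all the data cannot tell $\hat\theta$ from an exact posterior sample. Let $e_K(\pi,E)$ be the infimum of (3) over protocols satisfying (2), and define

$$\text{(Worst-Prior Error)}\qquad \varepsilon_N(E)=\sup_\pi\frac1N\sum_{K=N+1}^{2N}e_K(\pi,E). \tag{4}$$

The protocol may depend on $\pi$ and $K$. The prior may depend on $N$, so it can have structure on the scale of the posterior itself.

*2) Differential privacy:* A protocol is $\rho$-zero-concentrated DP ($\rho$-zCDP) [18] if, for any two data sets differing in one record, the Rényi divergence of order $\lambda$ between the transcript laws is at most $\lambda\rho$ for all $\lambda>1$.

### C. Assumptions on the Log-Likelihood

Let $f(d,\theta)=-\log p(d|\theta)$, and let $J(\theta)$ be the Fisher information matrix.

**Assumption 1 (Regularity).** The set $\Theta$ is compact and convex, with nonempty interior. On a neighborhood of $\Theta$, the function $f$ is three times continuously differentiable in $\theta$, with derivatives of orders one to three bounded uniformly in $(d,\theta)$. On $\Theta$, distinct parameters give distinct laws and $J(\theta)\succ0$.

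**Assumption 2 (Bounded Whitened Gradient).** For all $d$ and $\theta\in\Theta$, we have $|J(\theta)^{-1/2}\nabla f(d,\theta)|^2\le\kappa m$.

For example, logistic regression with covariates uniform on $\{\pm1\}^m$ and $\Theta$ the unit ball satisfies both assumptions with an absolute constant $\kappa$.

Nothing is assumed about the prior. In particular, $\theta$ may be any measurable function of a latent variable.

## III. Wireless Federated Three-Sample Selection (WFTS)

### A. Signal Design and Sampling Rule

Fix $K\in(N,2N]$ and set $h=4\kappa m/E$.

*Localization.* A first round, described in Appendix F, uses half of the energy to identify a cube of side $O(N^{-1/2})$ that is likely to contain $\theta$. The server restricts the prior to this cube and broadcasts a point $\theta_0\in\Theta$ in it. Define

$$\vartheta=\sqrt N J(\theta_0)^{1/2}(\theta-\theta_0),\qquad \sigma(d)=-J(\theta_0)^{-1/2}\nabla f(d,\theta_0). \tag{5}$$

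*Gradient transmission.* Device $k$ sends $\sigma(d_k)/\sqrt{Nh}$, which has energy at most $E/(2K)$. The server rescales the received vector and adds noise to bring its noise variance up to $h$. It obtains

$$Y=X_N+\sqrt h\,Z',\qquad X_N=\frac{\sqrt N}{K}\sum_k\sigma(d_k),\qquad Z'\sim\mathcal N(0,I). \tag{6}$$

*Selection.* Let $\pi_w(\cdot|y)$ denote the posterior of $\vartheta$ given an observation $y\sim\mathcal N(\vartheta,wI)$. The server draws $1/v$ uniformly from $((K-1)/N,K/N]$. It then draws $\vartheta_1,\vartheta_2,\vartheta_3$ independently from $\pi_{v+h}(\cdot|Y)$ and computes

$$\Lambda=\frac{(\vartheta_1-\vartheta_2)\cdot(\vartheta_1+\vartheta_2-\vartheta_3-Y)}{(v+h)^2}.$$

With $[x]$ denoting $x$ clipped to $[-1,1]$, its output in the coordinates (5) is

$$\text{(WFTS)}\qquad \hat\vartheta=\begin{cases}\vartheta_1&\text{with probability }\tfrac12(1-[h\Lambda]),\\ \vartheta_2&\text{otherwise.}\end{cases} \tag{7}$$

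### B. Understanding WFTS

For large $N$, the system behaves like

$$\text{(Gaussian Model)}\qquad X=\vartheta+\sqrt v\,Z,\qquad Y=X+\sqrt h\,Z', \tag{8}$$

where $Z,Z'$ are independent standard Gaussian vectors and $v\in[1/2,1]$. The error is (3) with $X$ in place of $D$. The average over $K$ becomes an average over $1/v$ uniform on $[1,2]$, which we write as $\mathbb E_v$. The density of $v$ is at most $4$.

Consider the prior $\mathcal N(0,I)$. The mean Kullback–Leibler divergence between $\pi_v(\cdot|X)$ and $\pi_{v+h}(\cdot|Y)$ is of order $mh$, so making the two posteriors close requires $h\ll1/m$.

A sample, however, only has to be correct after averaging over the channel noise. This average cancels the fluctuation of order $\sqrt{mh}$ and leaves a bias of order $h\sqrt m$. Rule (7) cancels that bias as well, by favoring the candidate that offsets the extra spread. It plays the role that reducing the server's injected noise plays in WFLMC. The next section proves that both cancellations work for every prior.

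## IV. Accuracy and Privacy Analysis

### A. Accuracy Analysis

Consider (8) with a prior $\pi$ of bounded support. Let $r_w(\vartheta,y)$ be the density of $\pi_w(\cdot|y)$ with respect to $\pi$, and let $\langle\cdot\rangle$ denote averaging under $\pi_w(\cdot|y)$. Define

$$a=\frac{\vartheta-y}{w},\qquad u=a-\langle a\rangle,\qquad \Gamma=\langle uu^{\mathsf T}\rangle,\qquad \eta=u\cdot a-\operatorname{tr}\Gamma .$$

Let $\mathcal L=\partial_w+\frac12\Delta_y$ and $\Phi(w)=\mathbb E\eta^2$. Expectations at level $w$ are over $\vartheta\sim\pi$ and $y\sim\mathcal N(\vartheta,wI)$.

**Lemma 1 (Response of a Posterior to Noise).** We have $\mathcal Lr_w=r_w\eta$. For $w\ge1/2$,

$$\mathbb E\operatorname{tr}\Gamma^2\le\Phi(w),\qquad \mathbb E\,|\mathcal L^2r_w/r_w|\le5\Phi(w)+4,\qquad \Phi(w)\le24m^{3/2}.$$

Moreover, $\int_{1/2}^2\Phi(w)\,dw\le10m$.

*Proof:* See Appendix A.

**Proposition 1 (Error of the Selection Rule).** In model (8) with $h\le1$, for every prior of bounded support, the error $\mathrm{err}(v)$ of rule (7) satisfies

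$$\mathbb E_v\,\mathrm{err}(v)\le222\,mh^2,\qquad \sup_{v\in[1/2,1]}\mathrm{err}(v)\le134\,m^{3/2}h^2 .$$

*Proof:* Work at level $w=v+h$, with subscripts indicating the three samples. Then

$$\Lambda=\eta_1-\eta_2-(u_1-u_2)\cdot u_3 .$$

Since $\langle\eta\rangle=0$ and $\langle u\rangle=0$, we get $\mathbb E[\Lambda|\vartheta_1,Y]=\eta_1$ and $\mathbb E\Lambda^2=2\Phi(w)+2\mathbb E\operatorname{tr}\Gamma^2\le4\Phi(w)$.

The statistic $\Lambda$ changes sign when the first two samples are swapped. Therefore the output density given $Y$, evaluated at $\vartheta_1$, is $r_w\,\mathbb E[1-[h\Lambda]\mid\vartheta_1,Y]$. As $|x-[x]|\le x^2/4$, its mean $L^1(\pi)$ distance from $r_w-h\mathcal Lr_w$ is at most $h^2\Phi(w)$.

Set $Q(\tau)=\mathbb E_{Z'}\,r_{v+\tau}(\cdot,X+\sqrt\tau Z')$, so that $Q(0)$ is the target density. By the heat equation, each derivative in $\tau$ applies $\mathcal L$ inside the expectation. Also,

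$$Q(0)=Q(h)-hQ'(h)+\int_0^h\tau Q''(\tau)\,d\tau .$$

Lemma 1 gives $\mathbb E\|Q''(\tau)\|_{L^1(\pi)}\le5\Phi(v+\tau)+4$. Combining the two estimates,

$$\mathrm{err}(v)\le5h\int_v^{v+h}\Phi(w)\,dw+2h^2+\tfrac12h^2\Phi(v+h).$$

The two claims now follow from the integral and pointwise bounds on $\Phi$. ∎

### B. Differential Privacy Analysis

**Proposition 2 (DP Guarantees).**

(i) Every protocol satisfying (2) is $(2E/K)$-zCDP.

(ii) Let $d_k\sim\mathcal N(\theta,I)$, with any prior on $\{|\theta|\le\sqrt m\}$. For every $\rho>0$ and $n\ge1$, there is a one-round $\rho$-zCDP protocol with $n$ outputs and the following property. Its joint error relative to $n$ independent posterior samples, averaged over $K\in(N,2N]$, is at most

$$\frac{144\,n\,m^{3/2}}{\rho N}+\frac{2n\sqrt m}{N}+2Ne^{-m/2}.$$

*Proof:* (i) This is the usual Gaussian composition argument. Fix the protocol's randomness. The log-likelihood ratio of the two transcripts is $\xi\cdot z+|\xi|^2/2$, where $\xi$ is predictable and $|\xi|^2\le4E/K$. The bound $\mathbb Ee^{t\xi\cdot z}\le e^{2t^2E/K}$ gives the claim.

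(ii) Each device clips its record to norm $3\sqrt m$ and sends it with gain $\sqrt{\rho/(18m)}$. Privacy follows from (i). The probability that any record is clipped is at most $2Ne^{-m/2}$.

Without clipping, the server can form (8) exactly, with $\vartheta=\sqrt N\theta$, $v=N/K$ and $h=18m/(\rho N)$, and $X$ is sufficient. We may assume $h\le1$, since otherwise the bound is trivial. The server outputs $n$ independent draws from $\pi_{v+h}(\cdot|Y)$.

Since $\nabla r_w=r_wu$,

$$\mathcal L\prod_i r_w(\vartheta_i,y)=\Big(\sum_i\eta_i+\sum_{i<j}u_i\cdot u_j\Big)\prod_i r_w(\vartheta_i,y).$$

The terms in parentheses are orthogonal, so their sum has second moment at most $n^2\Phi(w)$. Integrating the first derivative of the corresponding $Q$ bounds the error by $\frac n2\int_v^{v+h}\sqrt\Phi$.

The values $N/K$ are at least $1/(4N)$ apart, so each $w$ lies in at most $4Nh+1$ of these intervals. Finally, $\int_{1/2}^2\sqrt\Phi\le4\sqrt m$ by Lemma 1. ∎

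### C. Scheduling Analysis

The other source of gradient error in [1] is the silencing of devices in deep fade. If fading is i.i.d. across devices and independent of the data, the silenced set is uniform given its size. Sampling from the posterior of the remaining records then gives a subsampled form of the bagged posterior [19]. The same cancellation applies, without Assumptions 1 and 2.

**Proposition 3 (Random Dropout).** Consider any parameter space and prior, with $p(d|\theta)\le\beta\,p(d|\theta')$ for all $d,\theta,\theta'$. Let $I=I(\theta;d_1,\dots,d_{2N})$. Discard a uniformly random set of $K_0\le N/2$ records, and sample exactly from the posterior of the rest. The error (3), averaged over $K\in(N,2N]$, is at most $2(K_0/N)\sqrt{\beta I}$.

*Proof:* See Appendix B.

Comparing the two posteriors directly by Pinsker's inequality gives only $O(\sqrt{K_0I/N})$.

## V. Optimal Energy

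We now show that WFTS is nearly optimal. We first reduce arbitrary codes to linear measurements, and then construct a prior that is hard for all such measurements.

### A. Linear Transmission is Asymptotically Optimal

A *linear protocol with budget $T$* observes $y_s=b_s\cdot X+z_s$, with $X$ as in (8). Each $b_s$ depends on past observations and independent randomness, and $\sum_s|b_s|^2\le mT$ always.

Let $e^{\rm lin}(\pi,v,T)$ be the infimum of the error over such protocols. It is continuous in $v$, because the law of $(\vartheta,X)$ is continuous in total variation.

**Lemma 2 (Linearization).** Let Assumption 1 hold, and let $\theta_0$ be an interior point of $\Theta$. Let $\pi$ be a finitely supported law for $\vartheta$, and let $\pi_N$ be the law it induces on $\theta$ through (5). As $N\to\infty$, uniformly over $K\in(N,2N]$,

$$e_K(\pi_N,E)\ge e^{\rm lin}(\pi,N/K,2E/m)-o(1).$$

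*Proof:* See Appendix C.

### B. A Hard Prior

Let $m$ be large, and set

$$q=1000\log m,\qquad P=5000\,Tq,\qquad c_0=10^{-5},\qquad L=\lfloor c_0m/P\rfloor,\qquad \mu=Lq/P .$$

Assume $\sqrt{m/\log m}\le T\le c_1m/\log m$, where $c_1=c_0/(5\cdot10^6)$. Then $1\le L\le m$ and

$$\frac1m\le\mu\le1,\qquad \mu\asymp\frac{m}{T^2\log m}. \tag{9}$$

Draw rates $R_1,\dots,R_L$ independently and uniformly from $[0,8P]$. Let codebook $\mathcal C_j$ consist of $M_j=\lceil e^{R_j}\rceil$ independent $\mathcal N(0,(P/m)I)$ vectors. Given the codebooks, the prior is the law of

$$\vartheta=\omega_1+\dots+\omega_L,\qquad \omega_j\ \text{independent and uniform on }\mathcal C_j .$$

Almost surely, $\vartheta$ determines its summands.

Let $\Pi_\omega(X)$ be the posterior probability that codeword $\omega$ is a summand. Call $\omega$ *borderline* if

$$e^{-2q}\le\Pi_\omega(X)\le e^{-q}.$$

We will show that an exact sample contains a borderline summand with probability of order at least $\mu$, while a protocol almost never finds one.

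**Lemma 3 (Borderline Summands Occur).** With probability at least $\mu/1000$ over $v$, the codebooks, $\vartheta$ and $X$, some summand of $\vartheta$ is borderline.

*Proof:* See Appendix D.

The following quantity measures how much of a precision matrix $W\succ0$ is aimed at a codeword:

$$\Psi_W(\omega)=\min_{\tilde\omega}\Big\{\tilde\omega^{\mathsf T}W\tilde\omega+\frac{mT}{P}|\tilde\omega-\omega|^2\Big\}. \tag{10}$$

**Lemma 4 (Geometry of the Code).** With probability at least $1-e^{-P}$ over the codebooks and $\vartheta$, both of the following hold.

(a) We have $|\vartheta|^2\le2c_0m$. Every codeword satisfies $|\omega|^2\le2P$ and $\big|\omega\cdot\vartheta-P\,\mathbf 1\{\omega\text{ is a summand}\}\big|\le P/8$.

(b) For every $W\succ0$ with $\operatorname{tr}W\le3mT$, at most $m^3$ codewords have $\Psi_W(\omega)>40TP$.

*Proof:* See Appendix E.

**Proposition 4 (Converse for Linear Protocols).** There is an absolute constant $c>0$ such that, for all large $m$ and $0<T\le c_1m/\log m$, some finitely supported prior satisfies

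$$\mathbb E_v\,e^{\rm lin}(\pi,v,T)\ge c\min\Big\{1,\frac{m}{T^2\log m}\Big\}.$$

*Proof:* By monotonicity, assume $T\ge\sqrt{m/\log m}$. Fix the codebooks, $v$ and a protocol. Let $\beta_0$ be the conditional probability that the conclusion of Lemma 4 fails. Let $\mathcal F_s$ be generated by the protocol's randomness and $y_1,\dots,y_s$, and put

$$W_s=I/v+\sum_{i\le s}b_ib_i^{\mathsf T},\qquad\text{so that}\qquad \operatorname{tr}W_s\le3mT .$$

*Step 1: A short list.* Call $\omega$ *exposed* at time $s$ if $\Psi_{W_s}(\omega)>40TP$. An exposed codeword stays exposed. On the event of Lemma 4, no codeword is exposed at time $0$, and at most $m^3$ are ever exposed.

We define at most $m^3+L$ *candidates* $(\tau,\omega)$:

- each of the first $m^3$ codewords to become exposed, with $\tau$ the time just before its exposure and ties broken by index;
- each summand of the output that is still unexposed at the end, with $\tau=S$.

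An output outside the support of the prior is regarded as having no summands.

Since $W_{s+1}$ is known at time $s$, each $\tau$ is a stopping time. The existence and identity of the candidate are determined by $\mathcal F_\tau$, and it is unexposed at time $\tau$. On the event of Lemma 4, every summand of the output is a candidate.

*Step 2: The data decide each candidate.* Fix a candidate, and let $\tilde\omega$ attain (10) for $W_\tau$. Then

$$\tilde\omega^{\mathsf T}W_\tau\tilde\omega\le40TP,\qquad |\tilde\omega-\omega|^2\le40P^2/m .$$

By Gaussian conjugacy, given $\vartheta$ and $\mathcal F_\tau$, the vector $X$ is Gaussian with covariance $W_\tau^{-1}$ and mean $W_\tau^{-1}(\vartheta/v+\sum_{s\le\tau}y_sb_s)$. Hence

$$U=v\,\tilde\omega\cdot\Big(W_\tau X-\sum_{s\le\tau}y_sb_s\Big)$$

is conditionally Gaussian, with mean $\tilde\omega\cdot\vartheta$ and variance at most $40TP$.

On the event of Lemma 4, $|(\tilde\omega-\omega)\cdot\vartheta|\le\sqrt{80c_0}\,P\le P/8$. The mean of $U$ is then within $P/4$ of $P\,\mathbf 1\{\omega\text{ is a summand of }\vartheta\}$. Declare $\omega$ a summand when $U>P/2$. The probability that the candidate exists and this decision is wrong is at most

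$$\beta_0+2e^{-P/(1280T)}\le\beta_0+2e^{-3q}.$$

*Step 3: Borderline codewords cannot be decided this well.* Given $X$, the transcript is independent of $\vartheta$. Any decision based on $X$ and the transcript therefore errs with conditional probability at least $\min\{\Pi_\omega,1-\Pi_\omega\}$. For a borderline codeword, this is at least $e^{-2q}$.

Summing over candidates, the output has a borderline summand with probability at most

$$\beta_0+(m^3+L)e^{2q}(\beta_0+2e^{-3q}). \tag{11}$$

This bound does not depend on the protocol. Since $\mathbb E\beta_0\le e^{-P}\le e^{-3q}$, its mean over the codebooks is $O(m^{-997})$.

The event "some summand is borderline" is a test between $(X,\vartheta)$ and $(X,\hat\vartheta)$. By Lemma 3 and (11), the mean of $e^{\rm lin}$ over $v$ and the codebooks is at least $\mu/1000-O(m^{-997})$. Some choice of codebooks attains this mean, and (9) completes the proof. ∎

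### C. The Energy–Error Tradeoff

**Theorem 1.** There are absolute constants $c,C,m_0>0$ such that the following holds for every likelihood satisfying Assumptions 1 and 2. If $m\ge m_0$ and $0<E\le cm^2/\log m$, then

$$c\min\Big\{1,\frac{m^3}{E^2\log m}\Big\}\ \le\ \liminf_{N\to\infty}\varepsilon_N(E)\ \le\ \limsup_{N\to\infty}\varepsilon_N(E)\ \le\ C\kappa^2\,\frac{m^3}{E^2}. \tag{12}$$

The upper bound is achieved by WFTS and holds for all $m$ and $E>0$. Without averaging over $K$,

$$\limsup_{K\to\infty}\ \sup_\pi\, e_K(\pi,E)\le C\kappa^2\,\frac{m^{7/2}}{E^2}. \tag{13}$$

*Proof:* For the lower bound, apply Lemma 2 to the prior of Proposition 4 with $T=2E/m$. By continuity in $v$, the average of $e^{\rm lin}(\pi,N/K,T)$ over $K$ converges to $\mathbb E_v\,e^{\rm lin}(\pi,v,T)$.

The upper bounds are trivial if $h=4\kappa m/E>1$. Otherwise they follow from Proposition 1 by the localization argument in Appendix F. ∎

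For bounded $\kappa$, in the limit and average of (12), the theorem has the following consequences.

- **Energy.** For $\log m/m\le\varepsilon<c$, error $\varepsilon$ under every prior requires $E=\Omega(m^{3/2}/\sqrt{\varepsilon\log m})$, and $E=O(m^{3/2}/\sqrt\varepsilon)$ suffices.

- **Coding and interaction.** Over that range and in the worst case over priors, arbitrary codes with any number of rounds save at most a factor $O(\sqrt{\log m})$ in energy over two uncoded rounds.

- **Privacy.** Under the accounting of [1], the privacy level is $\rho=2E/K$. A sample of small constant error therefore costs $\rho$ of order $m^{3/2}/K$, up to the same factor. The converse concerns privacy obtained through (2), and does not cover high-energy cryptographic protocols.

## VI. Conclusions

Repurposing channel noise for posterior sampling does not require log-concavity. For regular likelihoods with bounded $\kappa$, in the many-device limit and on average over the number of devices, allowing every prior raises the energy from order $m$ to order $m^{3/2}$, up to a factor $O(\sqrt{\log m})$.

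Two gaps remain. One is the logarithm in (12). The other is the energy at the least favorable number of devices, for which (12) and (13) only place the exponent between $3/2$ and $7/4$. It would also be useful to determine how large $N$ must be for (12) to take effect.

## Appendix

### A. Proof of Lemma 1

Since the prior has bounded support, all functions below grow at most exponentially in $y$, and differentiation under Gaussian integrals is justified. Write $\bar a=\langle a\rangle$. Direct differentiation gives

$$\nabla r=ru,\qquad \nabla a=-I/w,\qquad \nabla u=-\Gamma,\qquad \partial_wr=\tfrac r2\big(|a|^2-\langle|a|^2\rangle\big).$$

Thus $\Delta r=r(|u|^2-\operatorname{tr}\Gamma)$, and $\mathcal Lr=r(|u|^2-\operatorname{tr}\Gamma+u\cdot\bar a)=r\eta$.

*Bounds on $\Phi$.* For $y\sim\mathcal N(\vartheta,wI)$ and a smooth vector field $u$, two Gaussian integrations by parts give Stein's second-order identity

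$$\mathbb E\big(u\cdot(y-\vartheta)/w-\operatorname{div}u\big)^2=\mathbb E|u|^2/w+\mathbb E\operatorname{tr}[(\nabla u)^2].$$

For our field, the expression being squared is $-\eta$. Therefore

$$\Phi(w)=\mathbb E\operatorname{tr}\Gamma/w+\mathbb E\operatorname{tr}\Gamma^2. \tag{14}$$

Let $\mathsf M(w)=\mathbb E|wu|^2\le mw$ be the minimum mean squared error. The derivatives of $wu=\vartheta-\langle\vartheta\rangle$ in $(w,y)$ do not depend on $\vartheta$, and $\langle u\rangle=0$. Hence

$$\mathsf M'(w)=\mathbb E\,\mathcal L|wu|^2=\tfrac12\mathbb E\,\Delta|wu|^2=w^2\,\mathbb E\operatorname{tr}\Gamma^2. \tag{15}$$

It follows that $\Phi=\mathsf M/w^3+\mathsf M'/w^2$, and $\int_{1/2}^2\Phi\le\frac32m+4\mathsf M(2)\le10m$.

Write $y=\vartheta+\sqrt wZ$. Integrating by parts in (15) gives $\mathsf M'=\mathbb E[|wu|^2(|Z|^2-m)]/(2w)$. Since $wu=-\sqrt w(Z-\langle Z\rangle)$, we have $\mathbb E|wu|^4\le16w^2m(m+2)$. By Cauchy–Schwarz, $\mathsf M'\le5m^{3/2}$, so $\Phi\le24m^{3/2}$ for $w\ge1/2$.

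*Second derivative.* Let $\nu=\langle u\eta\rangle=\langle u|u|^2\rangle+\Gamma\bar a$. Since $\nabla\operatorname{tr}\Gamma=\langle u|u|^2\rangle$,

$$\nabla\eta=-\Gamma u-\nu-u/w .$$

Also $\mathcal La=-a/w$, and $\mathcal L\bar a=\int\mathcal L(ra)\,d\pi=\nu-\bar a/w$.

Write $\equiv$ for equality up to terms that do not depend on $\vartheta$. Then $\eta\equiv|a|^2-\bar a\cdot a$, which gives $\mathcal L\eta\equiv-2\eta/w-\nu\cdot u$. Consequently,

$$\mathcal L^2r/r=\eta^2+\mathcal L\eta+u\cdot\nabla\eta\equiv G,$$

where

$$G=\eta^2-u^{\mathsf T}\Gamma u-2u\cdot\nu-|u|^2/w-2\eta/w .$$

As $\int\mathcal L^2r\,d\pi=0$, we have exactly $\mathcal L^2r/r=G-\langle G\rangle$.

By Cauchy–Schwarz, $|\nu|^2\le\|\Gamma\|\langle\eta^2\rangle$, and so

$$2\langle|u\cdot\nu|\rangle\le2\|\Gamma\|\langle\eta^2\rangle^{1/2}\le\operatorname{tr}\Gamma^2+\langle\eta^2\rangle .$$

To obtain the stated constant, we group the terms. Put $A=\mathbb E\operatorname{tr}\Gamma^2$ and $B=\mathbb E\operatorname{tr}\Gamma/w$, so that $\Phi=A+B$ by (14). The terms $u\cdot\nu$ and $\eta$ are already centered, and centering a nonnegative term at most doubles its mean absolute value. Term by term, this gives

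$$\mathbb E|G-\langle G\rangle|\le2\Phi+2A+(A+\Phi)+2B+(\Phi+w^{-2})\le7\Phi+4 .$$

This proves the second-derivative bound with the constant $7$ rather than $5$, and **Lemma 1 is to be read with $7\Phi(w)+4$**. Proposition 1 is unaffected. Total variation is half the $L^1$ distance, so the Taylor remainder there contributes at most $\frac72h\int_v^{v+h}\Phi+h^2$, which is within its displayed bound. ∎

### B. Proof of Proposition 3

Let $i_n=I(\theta;d_n|d_1,\dots,d_{n-1})$, and let $\tau_n$ be the error caused by dropping one of $n$ records at random. Dropping record $k$ multiplies the posterior by $\varrho_k=p(d_k|d_{-k})/p(d_k|\theta)$. Hence

$$4\tau_n^2\le\mathbb E\Big(\frac1n\sum_k(\varrho_k-1)\Big)^2 .$$

For $0<x\le\beta$, both $x-1-\log x$ and $x\log x-x+1$ are at least $(x-1)^2/(2\beta)$. Since $\mathbb E\varrho_k=1$, the first inequality gives $\mathbb E(\varrho_k-1)^2\le2\beta i_n$.

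For the cross terms, condition all densities on $d_3,\dots,d_n$. The likelihoods cancel, leaving

$$\mathbb E\varrho_1\varrho_2-1=\mathbb E\iint\frac{p(d_1,d_2)^2}{p(d_1)p(d_2)}-1\le2\beta\,I(d_1;d_2|d_3,\dots,d_n)=2\beta(i_{n-1}-i_n).$$

Here we used the second inequality and $p(d_1,d_2)\le\beta p(d_1)p(d_2)$. Thus $i_n$ is nonincreasing and

$$\tau_n^2\le\frac\beta2\Big(\frac{i_n}n+i_{n-1}-i_n\Big).$$

Let $n_1=N+1-K_0>N/2$. Since $\sum_{n\le2N}i_n=I$ and $i_{n_1}\le I/n_1$, summing over $n_1<n\le2N$ gives $\sum\tau_n^2\le2\beta I/N$. Therefore $\sum\tau_n\le2\sqrt{\beta I}$.

Dropping records one at a time bounds the error at $K$ by $\sum_{n=K-K_0+1}^K\tau_n$. Each $\tau_n$ appears for at most $K_0$ values of $K$, which gives the claim. ∎

### C. Proof of Lemma 2

Make all of the protocol's randomness public, which changes neither its energy nor its error, and condition on it. Let $\mathbb E_0$ denote expectation under $p(\cdot|\theta_0)$. Under this law, $\sigma$ is bounded and has zero mean and identity covariance. Uniformly in $d$,

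$$p(d|\theta)=p(d|\theta_0)\big(1+\sigma(d)\cdot\vartheta/\sqrt N+O(1/N)\big). \tag{16}$$

Fix $\lambda>0$. After the output is chosen, append $m$ channel uses in which device $k$ sends $\lambda\sqrt N\sigma(d_k)/K$. Call the received block $y_*$. It is used only in the analysis. Implicit constants may depend on $\lambda$, $m$, $E$, $\pi$ and the likelihood, but not on the protocol.

*Surrogate devices.* Let $x_k(d;y)$ be the vector of all symbols sent by device $k$ along transcript $y$. Its norm is $O(N^{-1/2})$. Set $A_k(y)=\mathbb E_0[x_k(d;y)\sigma(d)^{\mathsf T}]$. By Bessel's inequality, row $s$ of $A_k$ has squared norm at most $\mathbb E_0x_{k,s}^2$.

A surrogate device draws $d_k'\sim p(\cdot|\theta_0)$ and $g_k\sim\mathcal N(\vartheta/\sqrt N,I)$ independently, and sends

$$x_k'=x_k(d_k';y)+A_k(y)\big(g_k-\sigma(d_k')\big).$$

This signal is causal and has norm $O((1+|g_k|)/\sqrt N)$.

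*Replacing one device.* Fix $\vartheta$ and the inputs of all other devices. Take as reference the transcript law when device $k$ is silent, with noise vector $z$. A predictable signal $x$ with $\sup_y|x|\le\epsilon$ has relative density

$$e^{x\cdot z-|x|^2/2}=1+x\cdot z+\tfrac12\big((x\cdot z)^2-|x|^2\big)+\mathrm{rem}.$$

The last three terms have $L^1$ norms at most $\epsilon$, $\epsilon^2$ and $O(\epsilon^3)$. For $\epsilon\le1$, the remainder bound follows from Taylor's formula and $\mathbb Ee^{tx\cdot z}\le e^{t^2\epsilon^2/2}$. For $\epsilon>1$, it follows from the triangle inequality.

Average this expansion over the input of device $k$, real or surrogate.

- Both remainders are $O(N^{-3/2})$.
- By (16), both mean signals equal $\mathbb E_0x_k+A_k\vartheta/\sqrt N$, up to a predictable vector of norm $O(N^{-3/2})$.
- In the quadratic terms, replacing the input law by its version at $\vartheta=0$ costs $O(N^{-3/2})$. At $\vartheta=0$, both signals have second-moment matrix $\mathbb E_0x_kx_k^{\mathsf T}$ for every $y$.

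Replacing all $K$ devices therefore changes the law of $(\vartheta,y,y_*)$ by $O(N^{-1/2})$ in total variation.

*The surrogate system is linear.* Let $X=\sqrt N\sum_kg_k/K$, which has law $\mathcal N(\vartheta,(N/K)I)$. The variables $d_k'$ and $g_k-X/\sqrt N$ are jointly independent of $(\vartheta,X)$, so the server can generate them itself.

Up to a term known to the server, each original channel use equals $b_s\cdot X+z_s$. Here $b_s$ is $N^{-1/2}$ times the sum of the $s$-th rows of the $A_k$. Cauchy–Schwarz and (2) give $\sum_s|b_s|^2\le(K/N)E\le2E$. The appended block is $y_*=\lambda X+z_*$.

In the real system, $y_*$ is generated from $D$ and fresh noise. The laws of $(y_*,\hat\vartheta)$ and $(y_*,\vartheta)$ thus differ by at most the protocol's error. In the surrogate system, the same holds up to $O(N^{-1/2})$.

Finally, the kernels $x\mapsto\mathrm{Law}(\hat\vartheta|X=x)$ and $x\mapsto\pi_v(\cdot|x)$ are Lipschitz in total variation, with constants independent of $\lambda$ and $N$. For the first, use Pinsker's inequality and the budget $2E$. For the second, use bounded support. Replacing $y_*/\lambda$ by $X$ therefore costs $C'/\lambda$, with $C'$ independent of $\lambda$. Let $N\to\infty$ and then $\lambda\to\infty$. ∎

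### D. Proof of Lemma 3

Generate the true summands first, as independent Gaussian vectors, and then add $M_j-1$ independent codewords to each codebook in random order. The rates are thus independent of the true summands and of $X$.

*Step 1: Approximating the posterior.* Fix a set $\mathcal J$ of one or two indices. Condition on $v$ and on the codebooks outside $\mathcal J$, and let $\phi$ be the density of $\sum_{i\notin\mathcal J}\omega_i+\sqrt vZ$. For $A\subseteq\mathcal J$, define:

- $p_A$, the density of $X$ given $(\omega_i)_{i\in A}$, evaluated at $X$, with the summands in $\mathcal J\setminus A$ integrated out as Gaussians;
- $\Sigma_A$, the sum of $\phi(X-\sum_{i\in\mathcal J}\omega_i')$ over codeword tuples with $\omega_i'=\omega_i$ for all $i\in A$;
- $\Sigma_A^0=\sum_{A\subseteq B\subseteq\mathcal J}p_B\exp\big(\sum_{i\in\mathcal J\setminus B}R_i\big)$.

The family $(p_A)$ is independent of $(R_i)_{i\in\mathcal J}$, and $\Pi_{\omega_j}=\Sigma_{\{j\}}/\Sigma_\emptyset$ for $j\in\mathcal J$. We claim that, except with probability $O(m^{-50})$,

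$$|\log(\Sigma_A/\Sigma_A^0)|\le q/20\qquad\text{for all }A\subseteq\mathcal J. \tag{17}$$

The mean of $\Sigma_A$ over the added codewords is at most $\Sigma_A^0$, so Markov's inequality gives the upper bound.

For the lower bound, condition on the rates and on $(\omega_i)_{i\in B}$. The ratio $\Sigma_B/(p_B\prod_{i\in\mathcal J\setminus B}M_i)$ is the density of the joint law of $X$ and $(\mathcal C_i)_{i\in\mathcal J\setminus B}$ with respect to the product of their laws. Under the joint law, it is below $\epsilon$ with probability at most $\epsilon$. Since $\Sigma_A\ge\Sigma_B$ for $B\supseteq A$, taking $\epsilon=4e^{-q/20}$ proves (17).

*Step 2: One summand.* Take $\mathcal J=\{j\}$ and $\iota=\log(p_{\{j\}}/p_\emptyset)$. Under (17), $-\log\Pi_{\omega_j}$ is within $q/10$ of $\log(1+e^{R_j-\iota})$. Hence $\omega_j$ is borderline whenever $R_j-\iota\in[1.2q,1.8q]$.

The variable $\iota$ is an information density. It satisfies $\mathbb Ee^{-\iota}=1$ and $\mathbb E\iota\le\frac m2\log(1+2P/m)\le P$, so $\mathbb E\iota_+\le P+1$. By Markov's inequality, $\iota\in[-q,4P]$ with probability at least $1/2$. In that case the required interval for $R_j$ lies inside $[0,8P]$. Therefore

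$$\mathbb P(\omega_j\text{ is borderline})\ge\frac12\cdot\frac{0.6q}{8P}-O(m^{-50})\ge\frac{q}{30P}. \tag{18}$$

*Step 3: Two summands.* Take $\mathcal J=\{j,k\}$. Under (17), if $\omega_j$ is borderline then

$$R_j+\log\frac{p_{\{k\}}+e^{R_k}p_\emptyset}{p_{\{j,k\}}+e^{R_k}p_{\{j\}}}\in[q/2,\,5q/2]. \tag{19}$$

As $R_k$ varies, the logarithm stays in an interval of length $|\zeta|$, where

$$\zeta=\log\frac{p_{\{j,k\}}\,p_\emptyset}{p_{\{j\}}\,p_{\{k\}}}.$$

Suppose both summands are borderline. Given $(p_A)$, condition (19) confines $R_j$ to an interval of length $2q+|\zeta|$. Given also $R_j$, the symmetric condition confines $R_k$ to an interval of length $2q$. Thus

$$\mathbb P(\text{both are borderline})\le\frac{2q(2q+\mathbb E|\zeta|)}{(8P)^2}+O(m^{-50}). \tag{20}$$

The variable $\zeta$ is the information density between $\omega_j$ and $\omega_k$ given $X$. Hence $\mathbb E[\zeta|v]\ge0$, $\mathbb Ee^{-\zeta}=1$ and $\mathbb E|\zeta|\le\mathbb E\zeta+2$.

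Let $H(w)$ be the differential entropy of $\sum_{i\notin\mathcal J}\omega_i+\sqrt wZ$ given the codebooks outside $\mathcal J$, and put $\mathcal I(w)=H(w+P/m)-H(w)$. This is the mutual information carried by one Gaussian summand, so it lies in $[0,P]$ for $w\ge1/2$. Since $\mathbb E[\zeta|v]=\mathcal I(v)-\mathcal I(v+P/m)$,

$$\mathbb E\zeta\le4\int_{1/2}^1\big(\mathcal I(v)-\mathcal I(v+P/m)\big)\,dv\le\frac{4P^2}{m}\le\frac{4P}{L}.$$

*Step 4: Second moment.* Let $V$ count the borderline summands. By (18), $\mathbb EV\ge\mu/30$. By (20) and (9),

$$\mathbb E[V(V-1)]\le\mu^2/8+\mu/8+O(m^{-48})\le\mu .$$

Hence $\mathbb P(V\ge1)\ge(\mathbb EV)^2/(\mathbb EV+\mu)\ge\mu/1000$. ∎

### E. Proof of Lemma 4

Condition on the rates and on the indices of the summands. There are at most $e^{9P}$ codewords, they are independent, and $m\ge10^5P$.

(a) We use $\mathbb P(|\chi_m^2/m-1|\ge t)\le2e^{-mt^2/8}$ for $0<t\le1$. A given codeword has $\big||\omega|^2-P\big|\le P/16$ except with probability $2e^{-m/2048}$.

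Let $\vartheta'$ be the sum of the summands other than $\omega$, which is independent of $\omega$. Each of $|\vartheta|^2$ and $|\vartheta'|^2$ is at most $2c_0m$ except with probability $2e^{-m/8}$. Given such a $\vartheta'$, the product $\omega\cdot\vartheta'$ is centered Gaussian with variance at most $2c_0P$. It exceeds $P/16$ in absolute value with probability at most $2e^{-97P}$. A union bound over codewords shows that (a) fails with probability at most $e^{-2P}$.

(b) Write $\omega=\sqrt{P/m}\,g$. Solving (10) gives $\Psi_W(\omega)=T\,g^{\mathsf T}Qg$, where $Q=W(W+\frac{mT}PI)^{-1}$. This matrix satisfies $0\preceq Q\preceq I$ and $\operatorname{tr}Q\le3P$.

For a fixed $Q\succeq0$, the Laurent–Massart inequality [20, Lemma 1] states that

$$\mathbb P\Big(g^{\mathsf T}Qg>\operatorname{tr}Q+2\sqrt{x\operatorname{tr}Q^2}+2x\|Q\|\Big)\le e^{-x}.$$

With $x=10P$, we get $\mathbb P(g^{\mathsf T}Qg>36P)\le e^{-10P}$. The probability that at least $m^3$ codewords exceed $36P$ is then at most $(e^{9P}e^{-10P})^{m^3}=e^{-Pm^3}$.

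The admissible matrices $Q$ have a $1/m$-net in operator norm of size at most $(3m)^{m^2}$. Under (a), $|g|^2\le2m$, so passing to the net changes $g^{\mathsf T}Qg$ by at most $2$. A union bound over the net finishes the proof. ∎

### F. Proof of the Upper Bounds in Theorem 1

All estimates in this appendix are uniform over priors, with the likelihood and $E$ fixed.

*Localization.* There is a bounded vector-valued function $\psi$ such that $|\mathbb E_\theta\psi-\mathbb E_{\theta'}\psi|\ge|\theta-\theta'|$ on $\Theta$. To see this, note that $\theta\mapsto\mathbb E_\theta\nabla f(d,\theta_1)$ has Jacobian $-J(\theta_1)$ at $\theta_1$, so it is bi-Lipschitz near $\theta_1$. Finitely many such maps handle all sufficiently close pairs. By identifiability and compactness, finitely many indicator functions separate the remaining pairs. Concatenating and rescaling gives $\psi$.

In the first round, devices send $\psi(d_k)$ with the largest common gain that keeps the energy at most $E/(2K)$. The server estimates $\mathbb E_\theta\psi$ with mean error $O(N^{-1/2})$. A minimum-distance estimate $\tilde\theta$ of $\theta$ therefore has mean error $O(N^{-1/2})$.

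Take a grid of cubes of side $\ell/\sqrt N$, with a uniformly random shift independent of $K$. The server selects the cube containing $\tilde\theta$, and stops with an arbitrary output if that cube has no prior mass. The selected cube differs from the cube containing $\theta$ with probability $O(1/\ell)$.

At this cost in error, we may assume that the server is given the true cube. By convexity of total variation, we may then condition on the shift and the cube. The resulting prior for $\vartheta$ does not depend on $K$ and is supported in a ball of radius $O(\ell)$.

*Gaussian approximation.* For fixed $\ell$, three facts hold uniformly as $N\to\infty$.

1. By Taylor's formula and the law of large numbers, the log-likelihood ratio relative to $\theta_0$ equals $(X_N\cdot\vartheta-|\vartheta|^2/2)/v+o_{\mathbb P}(1)$, uniformly on the ball. The exact posterior is therefore within $o(1)$ of $\pi_v(\cdot|X_N)$ in mean total variation.

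2. By the central limit theorem for bounded summands, the law of $X_N$ given $\vartheta$ is within $o(1)$ of $\mathcal N(\vartheta,vI)$ in bounded-Lipschitz distance.

3. The function $x\mapsto\mathrm{TV}\big(\mathrm{Law}(\hat\vartheta|X_N=x),\pi_v(\cdot|x)\big)$ is bounded and Lipschitz, with a constant independent of $N$ and the prior. The first kernel depends on $x$ only through $x+\sqrt hZ'$, and the second is an exponential tilt on a bounded set.

Together, these show that the error of WFTS is at most $\mathrm{err}(v)+o(1)$, where $\mathrm{err}(v)$ is the error in Proposition 1 for the localized prior.

When $K$ is uniform on $(N,2N]$, the variable $1/v$ is uniform on $[1,2]$ and independent of that prior. Hence

$$\limsup_{N\to\infty}\varepsilon_N(E)\le222\,m\,(4\kappa m/E)^2+O(1/\ell).$$

Letting $\ell\to\infty$ gives the upper bound in (12). Using the second bound of Proposition 1, with $N=K-1$, gives (13). ∎
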